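# Quantile Estimation of Smooth Coefficients Without Stationarity or Stability of the Regressors

Claude

*Autonomous unpublished manuscript*

Cai and Xu (2008) proved that the local polynomial quantile estimator of smooth coefficients is asymptotically normal for stationary α-mixing data whose regressors have more than four moments. We show that the same estimator, once studentized, is asymptotically normal with no stationarity, mixing, or moment condition on the regressors. They may depend on past data, and their Gram matrix need not converge under any normalization. We assume that the smoothing variable and the error have a bounded, equicontinuous density given the regressor and the past. We also assume that the leverages satisfy Lindeberg's condition and that the bandwidth keeps the bias within the order of the standard error. Normality then holds at every point where the coefficients are identified and the predictable part of the score is negligible, apart from a nonrandom set of Hausdorff dimension zero. This set cannot be dropped: for a regressor with only two values it can contain a dense $G_\delta$. No point is exceptional when the regressors and errors are stationary and ergodic and the regressors have finite variance.

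KEY WORDS: Adaptive design; Hausdorff dimension; Local polynomial fitting; Martingale; Nonstationary time series; Quantile regression; Unit root; Varying coefficients.

## 1. INTRODUCTION

Regression quantiles (Koenker and Bassett 1978) describe how the distribution of a time series responds to its predictors, and they underlie prediction intervals and measures of risk. The predictors in these applications are often poorly described by stationary models. Interest rates are persistent, price levels trend, and policy instruments are set in response to earlier outcomes.

This article concerns the smooth coefficient model

$$Y_t=\mathbf X_t'\mathbf a(U_t)+e_t,\tag{1}$$

in which $\mathbf X_t'\mathbf a(U_t)$ represents the conditional $\tau$th quantile of $Y_t$. Honda (2004) studied local polynomial estimation of $\mathbf a(\cdot)$ for independent data. Cai and Xu (2008, thm. 1) proved asymptotic normality for stationary α-mixing data. They required a polynomial mixing rate, more than four moments of $\mathbf X_t$, and a condition linking these to the bandwidth. Related theory for weakly dependent data includes uniform Bahadur representations (Kong, Linton, and Xia 2010), simultaneous sieve inference (Luo and Zhou 2026), and time-varying quantile autoregressions (Gao, Liu, and Peng 2026).

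Cai and Xu named nonstationary regressors as a topic for further work. Integrated regressors have since been treated in mean regression by Cai, Li, and Park (2009), Xiao (2009), and Phillips and Wang (2023). Quantile models with integrated regressors were treated by Tu, Liang, and Wang (2022) and Li, Zhang, and Zheng (2025). These works are the closest to ours. They specify a model for the regressor and obtain the limit of the estimator from a limit theorem for that model. Wang (2014) gave a martingale limit theorem suited to such arguments.

When no model for the regressor is specified, the usual requirement is the stability condition of Lai and Wei (1982). It asks that $\sum_t\mathbf X_t\mathbf X_t'$, after a nonrandom normalization, converge in probability to the identity. Without stability, studentized parametric estimators need not be normal, as in unit root quantile autoregression (Koenker and Xiao 2004). The literature on adaptive designs therefore reweights or corrects the estimator (Deshpande, Mackey, Syrgkanis, and Taddy 2018; Zhang, Janson, and Murphy 2021).

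We show that the unmodified local polynomial quantile estimator needs neither a model for the regressors nor stability. Theorem 1 assumes a smooth one-step conditional density for $(U_t,e_t)$, a Lindeberg condition, and a bound on the bandwidth. It gives a normal limit at all regular points outside a set of Hausdorff dimension zero. Every point is regular if, for example, the quantile restriction holds given the past and the conditional density at the quantile is bounded below. Theorem 2 gives a condition under which a given point is not exceptional, and Theorem 3 shows that exceptional points do occur. We know of no earlier normal limit for this estimator, or for its least squares counterpart, at this level of generality in the regressors.

The proof rests on a counting argument. The scores of disjoint kernel windows are almost orthogonal martingales, and neighboring windows share almost the same random normalizer. The relevant history of that normalizer can be recorded in $O(\log^2(1/h))$ bits, where $h$ is the bandwidth. It can therefore distort the scores of only $O(\log^2(1/h))$ of the roughly $1/h$ windows. Bounds on selection bias by description length or information are familiar in adaptive data analysis (Dwork et al. 2015; Russo and Zou 2020). We apply that idea across kernel windows.

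Our density assumption conditions on the whole past, whereas Cai and Xu restricted only the densities of single observations and of pairs. In that respect their theorem is not contained in ours. In particular, we do not allow $U_t$ to be time, or an exact function of the regressor and the past.

Section 2 describes the estimator and its covariance estimate. Section 3 applies the results to three classes of regressors. Section 4 states the assumptions and theorems, and Section 5 concludes. The proofs are in the Appendix.

## 2. MODELING PROCEDURES

### 2.1 Local Polynomial Quantile Estimate

Let $\{\mathcal F_t\}$ be an increasing sequence of σ-fields, and write $E_t=E(\cdot|\mathcal F_t)$. The regressor $\mathbf X_t\in\Re^d$ is $\mathcal F_t$-measurable, and the scalars $U_t$ and $Y_t$ are $\mathcal F_{t+1}$-measurable. Thus $\mathbf X_t$ may contain a constant, lagged responses, trends, or any function of the past.

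Fix $0<\tau<1$ and a degree $q\ge0$. Put $\psi(y)=\tau-I(y<0)$ and $\rho_\tau(y)=y\psi(y)$. For a point $u$, a kernel $K$, and a nonrandom bandwidth $h=h_n$, let $v_t=(U_t-u)/h$. The estimator is $\widehat{\mathbf a}(u)=\widehat{\boldsymbol\beta}_0$, where $(\widehat{\boldsymbol\beta}_0,\dots,\widehat{\boldsymbol\beta}_q)$ is any measurable minimizer of

$$\sum_{t=1}^n\rho_\tau\Big(Y_t-\sum_{j=0}^q\mathbf X_t'\boldsymbol\beta_jv_t^j\Big)K(v_t).\tag{2}$$

Let $\boldsymbol\pi(v)=(1,v,\dots,v^q)'$ and $\boldsymbol\Pi=\int\boldsymbol\pi\boldsymbol\pi'K$. The equivalent kernel $K^*(v)$ is the first entry of $\boldsymbol\Pi^{-1}\boldsymbol\pi(v)K(v)$ (Fan and Gijbels 1996). Define

$$\mu^*=\int v^{q+1}K^*(v)\,dv,\qquad \nu^*=\int K^*(v)^2\,dv,\qquad \mathbf b_n(u)=\frac{h^{q+1}\mu^*}{(q+1)!}\,\mathbf a^{(q+1)}(u).$$

For local linear fitting with a symmetric kernel, $K^*=K$.

### 2.2 Covariance Estimate

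Let $p_t(u,y)$ be the conditional density of $(U_t,e_t)$ given $\mathcal F_t$, and let $s_t(u)=\int\psi^2(y)p_t(u,y)\,dy$. In place of population moments we use the random matrices

$$\mathbf G_n=\sum_{t=1}^n\mathbf X_t\mathbf X_t',\qquad \mathbf D_n(u)=\sum_{t=1}^np_t(u,0)\mathbf X_t\mathbf X_t',\qquad \mathbf V_n(u)=\sum_{t=1}^ns_t(u)\mathbf X_t\mathbf X_t'.$$

Put $\boldsymbol\Sigma_n=\mathbf D_n^{-1}\mathbf V_n\mathbf D_n^{-1}$. The leverage of observation $t$ is $\ell_t=\mathbf X_t'\mathbf G_n^{-1}\mathbf X_t$.

Let $\widehat e_t$ be the residuals of the fit (2), and let $\delta=\delta_n\to0$. Following Powell (1991) and Cai and Xu (2008), set

$$\widehat{\mathbf D}_n=\frac1{2\delta h}\sum_{t=1}^nK(v_t)I(|\widehat e_t|\le\delta)\mathbf X_t\mathbf X_t',\qquad \widehat{\mathbf V}_n=\frac1h\sum_{t=1}^nK(v_t)\psi^2(\widehat e_t)\mathbf X_t\mathbf X_t',$$

and $\widehat{\boldsymbol\Sigma}_n=\widehat{\mathbf D}_n^{-1}\widehat{\mathbf V}_n\widehat{\mathbf D}_n^{-1}$. We use residuals from the full polynomial because $h\mathbf X_t$ need not be small.

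For a nonrandom $r\times d$ matrix $\mathbf L$ of rank $r$, define

$$\mathbf T_n(u)=\sqrt h\,\{\mathbf L\boldsymbol\Sigma_n(u)\mathbf L'\}^{-1/2}\,\mathbf L\{\widehat{\mathbf a}(u)-\mathbf a(u)-\mathbf b_n(u)\}.$$

Define $\widehat{\mathbf T}_n(u)$ in the same way with $\widehat{\boldsymbol\Sigma}_n$ in place of $\boldsymbol\Sigma_n$. Square roots are symmetric, and a statistic is set to zero when a required inverse does not exist. With the bias ignored, the confidence interval for $\mathbf c'\mathbf a(u)$, $\mathbf c\ne\mathbf 0$, is

$$\mathbf c'\widehat{\mathbf a}(u)\pm \Phi^{-1}(1-\alpha/2)\{\nu^*\mathbf c'\widehat{\boldsymbol\Sigma}_n(u)\mathbf c/h\}^{1/2}.\tag{3}$$

## 3. APPLICATIONS

We check the conditions of Section 4 for three classes of regressors. The smoothness conditions (A1)–(A3) are assumed throughout this section.

### 3.1 Stationary Regressors

*Example 1.* Let $\{(U_t,\mathbf X_t,Y_t)\}$ be stationary and ergodic with $E\|\mathbf X_t\|^2<\infty$. Let $\mathcal F_t$ be generated by $\mathbf X_t$ and all earlier observations, and suppose that $P(e_t<0|U_t,\mathbf X_t)=\tau$. By the ergodic theorem,

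$$\mathbf G_n/n\to E\mathbf X_t\mathbf X_t',\qquad \mathbf D_n/n\to f_u\boldsymbol\Omega^*,\qquad \mathbf V_n/n\to\tau(1-\tau)f_u\boldsymbol\Omega.$$

Here, as in Cai and Xu (2008), $f_u$ is the density of $U_t$ and $\boldsymbol\Omega=E(\mathbf X_t\mathbf X_t'|U_t=u)$. The matrix $\boldsymbol\Omega^*$ is the same moment weighted by the conditional density of $e_t$ at zero. Condition (R1) holds when $f_u\boldsymbol\Omega^*$ is positive definite. Conditions (A4) and (A5) then reduce to $nh\to\infty$ and $nh^{2q+3}=O(1)$.

Condition (R2) is automatic if the quantile restriction also holds given the past. It also holds for α-mixing data if $E\|\mathbf X_t\|^\kappa<\infty$ and $\sum_s\alpha(s)^{1-2/\kappa}<\infty$ for some $\kappa>2$. To see this, let $\boldsymbol\xi_t=K(v_t)v_t^j\psi(e_t)\mathbf X_t$, which has mean zero. By (A3), the $L^\kappa$ norms of $E_t\boldsymbol\xi_t$ and $\boldsymbol\xi_t$ are $O(h)$ and $O(h^{1/\kappa})$. For $s\ge1$, Davydov's covariance inequality gives

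$$|E\{(E_0\boldsymbol\xi_0)'(E_s\boldsymbol\xi_s)\}|=|E\{(E_0\boldsymbol\xi_0)'\boldsymbol\xi_s\}|\le C\alpha(s)^{1-2/\kappa}h^{1+1/\kappa}.$$

Hence $E\|\sum_tE_t\boldsymbol\xi_t\|^2=o(nh)$, which implies (R2).

In either case, Theorem 2 gives, with no exceptional points,

$$\sqrt{nh}\,\{\widehat{\mathbf a}(u)-\mathbf a(u)-\mathbf b_n(u)\}\to \mathrm N\{\mathbf 0,\tau(1-\tau)\nu^*\boldsymbol\Omega^{*-1}\boldsymbol\Omega\boldsymbol\Omega^{*-1}/f_u\}.$$

This is the limit of Cai and Xu, with the kernel constants taken from $K^*$ as is needed for higher degrees. The moment and mixing requirements are weaker than their (C5) and (C6), and their (C11) is not used.

### 3.2 Nonstationary Regressors

In the next two examples, $(U_t,e_t)$ is independent of $\mathcal F_t$. It has a fixed density $p$ with $p(u,0)>0$, and $P(e_t<0|U_t)=\tau$. Every point is then regular, whatever the regressors are.

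*Example 2.* Suppose that $\mathbf X_{\lfloor n\cdot\rfloor}$, after a nonrandom linear normalization, converges weakly in the Skorokhod space to a process $\mathbb X$ with $\int_0^1\mathbb X\mathbb X'$ almost surely nonsingular. This covers the usual models with unit roots, nonstationary fractional integration, or polynomial trends, as well as random walks with symmetric stable increments. Then $\max_t\ell_t=O_p(1/n)$. Thus (A4) reduces to $nh\to\infty$, and (A6) holds if $\delta\to0$ and $nh\delta^2\to\infty$. Theorem 1 applies to every such bandwidth that satisfies (A5).

For instance, let $\mathbf X_t=(1,\sum_{s<t}\eta_s)'$. Suppose that the vectors $(\eta_t,U_t,e_t)$ are iid and generate the filtration, and that $\eta_t$ has mean zero and finite positive variance. The innovation $\eta_t$ may be correlated with $e_t$. Condition (A5) becomes $n^2h^{2q+3}=O(1)$, and Theorem 2 applies at every point with $\mathbf A_n=\operatorname{diag}(n,n^2)$.

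*Example 3.* Let the regressors be uniformly bounded and chosen from past data by any rule, such as a control law or a learning algorithm. Suppose that $nh^{2q+3}=O(1)$ and that $h\lambda_{\min}(\mathbf G_n)\to\infty$ in probability. Then (A4) and (A5) hold, and Theorem 1 applies. The eigenvalues of $\mathbf G_n$ may grow at different, random rates, and its eigenvectors need not settle down.

## 4. ASYMPTOTIC RESULTS

Let $\mathcal U$ be an open interval.

**Assumptions:**

- (A1) $\mathbf a(\cdot)$ has $q+1$ continuous derivatives on $\mathcal U$.
- (A2) $K$ is a bounded probability density that vanishes outside $[-1,1]$.
- (A3) The density $p_t$ exists on $\mathcal U\times\Re$. Both $p_t(u,y)$ and $\int p_t(u,y)\,dy$ are bounded by a constant. There is a nonrandom, nondecreasing function $\omega$ with $\omega(0+)=0$ such that, for all $t$, $y$, and $u,u'\in\mathcal U$,
$$|p_t(u',y)-p_t(u,0)|+|s_t(u')-s_t(u)|\le\omega(|u'-u|+|y|).$$
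- (A4) $\mathbf G_n$ is nonsingular with probability tending to 1, and $\sum_{t=1}^n\ell_tI(\ell_t>\varepsilon h)=o_p(1)$ for every $\varepsilon>0$.
- (A5) $h\to0$ and $h^{2q+3}\operatorname{tr}\mathbf G_n=O_p(1)$.
- (A6) $\delta\to0$, and $h\sum_{t=1}^nI(\ell_t>\varepsilon h\delta^2)=o_p(1)$ for every $\varepsilon>0$.

We call a point $u\in\mathcal U$ *regular* if

- (R1) $\mathbf D_n(u)$ is nonsingular with probability tending to 1, and $\mathbf G_n^{1/2}\mathbf D_n(u)^{-1}\mathbf G_n^{1/2}=O_p(1)$;
- (R2) $(h\mathbf G_n)^{-1/2}\sum_{t=1}^n\mathbf X_tE_t\{K(v_t)v_t^j\psi(e_t)\}=o_p(1)$ for $0\le j\le q$.

Assumption (A4) is Lindeberg's condition for a sample thinned at rate $h$. Because $\sum_t\ell_t=d$, it implies $nh\to\infty$, and it excludes exponentially explosive regressors. Assumption (A5) keeps the bias within the order of the standard error. For $q=1$ it allows $h\asymp n^{-1/5}$ in the stationary case and $h\asymp n^{-2/5}$ in the unit root case. Assumption (A6) is used only for the covariance estimate, and (A4) implies it if $\delta\to0$ slowly enough.

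Condition (R1) is an identification condition. Condition (R2) is the only form of the quantile restriction that we need, and Example 1 shows that it permits serially dependent errors. Both hold, for any regressors satisfying (A4), if

$$P(e_t<0|\mathcal F_t,U_t)=\tau\quad\text{and}\quad p_t(u,0)\ge c(u)>0\quad\text{for all }t.$$

**Theorem 1.** Under Assumptions (A1)–(A5), there is a nonrandom set $\mathcal N\subset\mathcal U$ of Hausdorff dimension zero such that, for every regular $u\notin\mathcal N$ and every $\mathbf L$,

$$\mathbf T_n(u)\to\mathrm N(\mathbf 0,\nu^*\mathbf I_r)\quad\text{in distribution}.\tag{4}$$

If (A6) also holds, then $\mathcal N$ can be chosen so that the same is true of $\widehat{\mathbf T}_n(u)$.

The set $\mathcal N$ may depend on the law of the process and on the tuning of the estimator. It has Lebesgue measure zero, and the convergence is along the full sequence of sample sizes. The next theorem shows that a point is not exceptional when the normalized design matrices converge to constants or to functionals of a Brownian motion.

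**Theorem 2.** Assume (A1)–(A5), and let $u$ be regular. Let $\{\boldsymbol\eta_t\}$ be a stationary, ergodic, square-integrable sequence, possibly zero, such that $\boldsymbol\eta_t$ is $\mathcal F_{t+1}$-measurable and $E_t\boldsymbol\eta_t=\mathbf 0$. Put $\mathbf W_n(\cdot)=n^{-1/2}\sum_{t\le n\cdot}\boldsymbol\eta_t$. Suppose that, for nonrandom positive definite matrices $\mathbf A_n$,

$$\big(\mathbf W_n,\ \mathbf A_n^{-1/2}\mathbf G_n\mathbf A_n^{-1/2},\ \mathbf A_n^{-1/2}\mathbf D_n(u)\mathbf A_n^{-1/2},\ \mathbf A_n^{-1/2}\mathbf V_n(u)\mathbf A_n^{-1/2}\big)\to(\mathbf W,\mathbf G,\mathbf D,\mathbf V)$$

in distribution. Suppose also that $(\mathbf G,\mathbf D,\mathbf V)$ is a measurable function of $\mathbf W$ and that $\mathbf G$ is almost surely nonsingular. Then (4) holds at $u$. Under (A6) it also holds for $\widehat{\mathbf T}_n(u)$.

Without such a condition, the exceptional set can be dense and uncountable.

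**Theorem 3.** Let $d=1$, $\mathbf L=1$, and $\mathcal U=(0,1)$. Assume (A2), $nh\to\infty$, and $nh^{2q+3}=O(1)$. There is a process with iid $(U_t,e_t)$ and $X_t\in\{1,2\}$ for which (A1)–(A5) hold and every point is regular, but (4) fails at every point of a dense $G_\delta$ subset of $\mathcal U$.

Theorem 1 concerns a single process observed for longer and longer. When the law of the data changes with $n$, as under roots local to unity, the integrated coverage error still vanishes.

**Corollary 1.** Let the data and the filtration form a triangular array that satisfies (A1)–(A6), with $\mathbf a(\cdot)$ and the bounds in (A3) free of $n$. Suppose that every point is regular, that $\mathbf G_n^{-1}=O_p(1)$, and that $h^{2q+3}\operatorname{tr}\mathbf G_n=o_p(1)$. Let the minimizer of (2) be jointly measurable in $u$ and the data. Then, for every bounded interval $\mathcal J\subset\mathcal U$,

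$$\int_{\mathcal J}\big|P\{\text{the interval (3) contains }\mathbf c'\mathbf a(u)\}-(1-\alpha)\big|\,du\to0.$$

## 5. CONCLUSION

Kernel localization is known to remove the first-order effect of serial correlation (Hart 1996). We have shown that, when the smoothing variable has a smooth density given the regressor and the past, localization also removes the effect of feedback from the errors to the Gram matrix. Under (A1)–(A5), this happens at all regular points outside a set of dimension zero, and some exceptional set is unavoidable. We have not treated data-driven bandwidths, or smoothing variables that are determined by the past. Nor have we determined the exact size of the exceptional set on a scale finer than Hausdorff dimension.

## APPENDIX: PROOFS OF THEOREMS

Assumptions (A1)–(A5) are in force. The letter $C$ denotes a generic constant, and symmetric matrices are compared in the positive semidefinite order. A statement holds for *nearly all* $u$ if it holds outside a nonrandom set of Hausdorff dimension zero. A countable union of such sets has dimension zero.

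We may assume that $h_n\le1/2$. For $k\ge1$, let $\mathcal I_k=\{n:2^{-k-1}<h_n\le2^{-k}\}$, which is a finite set. The *window* at $(n,u)$ is $[u-h_n,u+h_n]$.

A sequence of random elements $\widehat B_n$ is a *summary* if there is a constant $C$ with the following property. For all $k$, $m$, and $n_1,\dots,n_m\in\mathcal I_k$, the vector $(\widehat B_{n_1},\dots,\widehat B_{n_m})$ takes its values in a nonrandom set with at most $\exp\{Ck(k+\log m)\}$ elements. Nonrandom sequences, finite tuples of summaries, and functions of summaries are summaries.

The blocking by determinants in the first lemma resembles the rare switching device of Abbasi-Yadkori, Pál, and Szepesvári (2011).

**Lemma A.1.** Let $\boldsymbol\Gamma_n=\sum_{t\le n}w_t\mathbf X_t\mathbf X_t'$ with random weights $0\le w_t\le C_0$, and let $\varepsilon>0$. There is a summary $\widetilde{\boldsymbol\Gamma}_n$ of symmetric matrices such that

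$$P\{\|\mathbf G_n^{-1/2}(\widetilde{\boldsymbol\Gamma}_n-\boldsymbol\Gamma_n)\mathbf G_n^{-1/2}\|\le\varepsilon\}\to1.$$

*Proof.* Put $\varepsilon'=\varepsilon/(C_0+1)$. Call a time $t$ *$k$-good* if $2^{-k}\mathbf I\le\mathbf G_t\le2^{(2q+4)k}\mathbf I$. A sample size $n\in\mathcal I_k$ is $k$-good with probability tending to 1. Indeed, the upper bound follows from (A5). The lower bound follows because $\mathbf G_n\ge\mathbf G_{n_0}$ for $n\ge n_0$, and $\mathbf G_{n_0}$ is nonsingular with probability close to 1 when $n_0$ is large.

The $k$-good times form an interval. Divide it into $O(k)$ blocks according to the integer part of $\log\det\mathbf G_t/\log(1+\varepsilon')$. Let $n\in\mathcal I_k$ be $k$-good, and let $s$ be the first time in its block. The eigenvalues of $\mathbf G_s^{-1}\mathbf G_n$ are at least 1 and have product at most $1+\varepsilon'$. Hence

$$\mathbf 0\le\boldsymbol\Gamma_n-\boldsymbol\Gamma_s\le C_0(\mathbf G_n-\mathbf G_s)\le C_0\varepsilon'\mathbf G_n.$$

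Define $\widetilde{\boldsymbol\Gamma}_n$ by rounding the entries of $\boldsymbol\Gamma_s$ to multiples of $\varepsilon'2^{-k}/d$. The rounding error lies between $-\varepsilon'\mathbf G_n$ and $\varepsilon'\mathbf G_n$, which gives the stated accuracy. If $n$ is not $k$-good, set $\widetilde{\boldsymbol\Gamma}_n=\mathbf I$.

On $\mathcal I_k$, the sequence is piecewise constant with at most $J=O(k)$ pieces. Its values lie in a nonrandom set of size $e^{O(k)}$. Its restriction to $m$ given indices therefore has at most $\{(m+1)e^{O(k)}\}^J$ possible values. ∎

Given a summary, a *local array* is a family of real random variables $y_t=y_{nt}(u,B)$, $t\le n$, indexed by $u\in\mathcal U$ and by the possible values $B$ of $\widehat B_n$. Each $y_t$ is bounded, is $\mathcal F_{t+1}$-measurable, and vanishes when $|v_t|>1$. We set an array to zero when the window is not inside $\mathcal U$, or when $n$ is too small for its definition to apply. *Conditional expectations $E_t$ are always computed with $B$ fixed, and $\widehat B_n$ is substituted afterward.*

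The next lemma is the main step. It says that a summary can be substituted into a local supermartingale as if it were nonrandom.

**Lemma A.2.** Let $y_t>-1$ be a local array, and put $R_n(u,B)=\prod_{t\le n}(1+y_t)\exp(-E_ty_t)$. For nearly all $u$,

$$\limsup_{n\to\infty}E\min\{R_n(u,\widehat B_n),\Lambda\}\le1\quad\text{for every }\Lambda>0.$$

If $\widehat B_n$ is nonrandom, then this holds for all $u$.

*Proof.* Take nonrandom triples $(n_j,u_j,B_j)$, $j\le m$, with disjoint windows. Let $y_{tj}$ be the corresponding variables, with $y_{tj}=0$ for $t>n_j$. For each $t$, at most one $y_{tj}$ is nonzero. Therefore

$$E_t\prod_j(1+y_{tj})=1+\sum_jE_ty_{tj}\le\exp\Big(\sum_jE_ty_{tj}\Big),$$

and so $E\prod_jR_{n_j}(u_j,B_j)\le1$. The case $m=1$ proves the last assertion.

Fix an integer $\Lambda\ge1$ and rationals $0<\gamma<1/2$ and $\varepsilon>0$. Put $R_n^\gamma=1-\gamma+\gamma\min(R_n,\Lambda)$. Expanding the product and applying the preceding bound to each subfamily gives

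$$E\prod_{j=1}^mR^\gamma_{n_j}(u_j,B_j)\le1.\tag{A.1}$$

Let $\mathcal N_k$ be the set of $u$ such that $E\log R_n^\gamma(u,\widehat B_n)>\varepsilon$ for some $n\in\mathcal I_k$. Suppose that $u_1,\dots,u_m\in\mathcal N_k$ are more than $2^{1-k}$ apart, and let $n_1,\dots,n_m$ be corresponding sample sizes. Their windows are disjoint. Apply Jensen's inequality, and then sum (A.1) over all possible values of the summary. This gives

$$m\varepsilon\le\log E\prod_{j=1}^mR^\gamma_{n_j}(u_j,\widehat B_{n_j})\le Ck(k+\log m).$$

Since $\log m\le2\sqrt m$, we obtain $m\le C'k^2$, with $C'$ free of $k$. Hence $\mathcal N_k$ is covered by $C'k^2$ intervals of length $2^{2-k}$. As $\sum_kk^22^{-ks}<\infty$ for every $s>0$, the set $\limsup_k\mathcal N_k$ has dimension zero.

Remove these sets for the countably many triples $(\Lambda,\gamma,\varepsilon)$. At any remaining point, $\limsup_nE\log R_n^\gamma(u,\widehat B_n)\le0$. The inequality $\log(1+x)\ge x-x^2$, valid for $x\ge-1/2$, gives $\limsup_nE\min(R_n,\Lambda)\le1+\gamma\Lambda^2$. Let $\gamma\to0$. ∎

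**Lemma A.3.** Let $Z_t$ be a uniformly bounded local array. Put $\Delta_n=\sum_t(Z_t-E_tZ_t)$ and $Q_n=\sum_tE_tZ_t^2$, both evaluated at $\widehat B_n$. For nearly all $u$, $Q_n=O_p(1)$ implies $\Delta_n=O_p(1)$, and $Q_n=o_p(1)$ implies $\Delta_n=o_p(1)$. If $\widehat B_n$ is nonrandom, then this holds for all $u$.

*Proof.* For each integer $\lambda$, apply Lemma A.2 to $y_t=e^{\lambda Z_t}-1$. Since $R_n\ge\exp(\lambda\Delta_n-C_\lambda Q_n)$, Markov's inequality gives

$$\limsup_nP(\lambda\Delta_n-C_\lambda Q_n\ge x)\le e^{-x}\quad\text{for every }x>0.$$

For the first claim take $\lambda=\pm1$ and $x$ large. For the second, fix $\varepsilon>0$, take $x=|\lambda|\varepsilon/2$, and let $\lambda\to\pm\infty$. ∎

We also need three deterministic facts. For (a), compare Vu, Maller, and Klass (1996). Part (c) is a form of the convexity argument of Pollard (1991).

**Lemma A.4.**

(a) If $\mathbf A_n$ and $\mathbf B_n$ are positive definite and $\mathbf B_n^{-1/2}\mathbf A_n\mathbf B_n^{-1/2}\to\mathbf I$, then $\mathbf A_n^{-1/2}\mathbf B_n^{1/2}\to\mathbf I$.

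(b) For $\mathbf H$ of full row rank and $\mathbf F$ nonsingular, the matrix $\mathcal P_{\mathbf H}(\mathbf F)=(\mathbf{HFF}'\mathbf H')^{-1/2}\mathbf{HF}$ has orthonormal rows. The family of maps $\{\mathcal P_{\mathbf H}\}$ is equicontinuous on compact sets of nonsingular matrices.

(c) Given $\Lambda,\varepsilon>0$, there are a finite set of rational points and a number $\gamma>0$ with the following property. Suppose that a finite convex function is within $\gamma$, at these points, of a strictly convex quadratic whose coefficients and inverse Hessian are bounded by $\Lambda$. Then each of its minimizers is within $\varepsilon$ of the minimizer of the quadratic.

*Proof.* (a) The matrix $\mathbf O_n=\mathbf A_n^{-1/2}\mathbf B_n^{1/2}$ has positive eigenvalues, and $\mathbf O_n'\mathbf O_n\to\mathbf I$. Every limit point is orthogonal with nonnegative real eigenvalues, and so equals $\mathbf I$.

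(b) Let $\mathbf J\to\mathbf I$, and write $\mathbf E=\mathbf{HF}$. Then

$$\mathcal P_{\mathbf H}(\mathbf{FJ})=(\mathbf{EJJ}'\mathbf E')^{-1/2}(\mathbf{EE}')^{1/2}\,\mathcal P_{\mathbf H}(\mathbf F)\mathbf J.$$

By (a), the product of the first two factors tends to $\mathbf I$, uniformly in $\mathbf E$.

(c) The quadratics form a compact set. If the claim failed, there would be convex functions converging at all rational points to one such quadratic, with minimizers not converging to its minimizer. Such convergence is locally uniform (Rockafellar 1970, thm. 10.8), and convexity then forces the minimizers to converge. ∎

For the next two lemmas, let $\widehat{\mathbf A}_n$ be any summary of positive definite matrices such that

$$\bar{\mathbf G}_n=\widehat{\mathbf A}_n^{-1/2}\mathbf G_n\widehat{\mathbf A}_n^{-1/2}=O_p(1),\qquad\bar{\mathbf G}_n^{-1}=O_p(1).\tag{A.2}$$

Normalize $\mathbf D_n(u)$ and $\mathbf V_n(u)$ in the same way to obtain $\bar{\mathbf D}_n$ and $\bar{\mathbf V}_n$. Both are at most $C\bar{\mathbf G}_n$. At a regular point, $\bar{\mathbf D}_n^{-1}=O_p(1)$. By (A3), for every $y>0$,

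$$\bar{\mathbf V}_n\ge2y\min(\tau,1-\tau)^2\{\bar{\mathbf D}_n-\omega(y)\bar{\mathbf G}_n\}.$$

Taking $y$ small shows that $\bar{\mathbf V}_n^{-1}=O_p(1)$ as well.

For a possible value $\mathbf A$ of $\widehat{\mathbf A}_n$, put $\mathbf z_t=(h\mathbf A)^{-1/2}\mathbf X_t$. At $\mathbf A=\widehat{\mathbf A}_n$ we have $h\sum_t\mathbf z_t\mathbf z_t'=\bar{\mathbf G}_n$ and $h\|\mathbf z_t\|^2\le\|\bar{\mathbf G}_n\|\ell_t$. By (A4), a nonrandom sequence $\epsilon_n$ that tends to 0 slowly enough satisfies

$$h\sum_t\|\mathbf z_t\|^jI(\|\mathbf z_t\|>\epsilon_n)=o_p(1),\qquad j=0,1,2.\tag{A.3}$$

Let $\widetilde{\mathbf z}_t=\mathbf z_tI(\|\mathbf z_t\|\le\epsilon_n)$. Since $P(|v_t|\le1|\mathcal F_t)\le Ch$, conditions (R2), (A.2), and (A.3) give, at a regular point,

$$\sum_t\widetilde{\mathbf z}_tE_t\{K(v_t)v_t^j\psi(e_t)\}=o_p(1),\qquad0\le j\le q.\tag{A.4}$$

Finally, define

$$\mathbf S_n=\sum_tK^*(v_t)\psi(e_t)\widetilde{\mathbf z}_t,\qquad\mathbf F_n=\bar{\mathbf D}_n^{-1}\bar{\mathbf V}_n^{1/2},\qquad\mathbf P_n=\mathcal P_{\mathbf L\widehat{\mathbf A}_n^{-1/2}}(\mathbf F_n).$$

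**Lemma A.5.** For nearly all regular $u$, we have $\mathbf S_n=O_p(1)$ and, for every $\mathbf L$,

$$\mathbf T_n(u)=\mathbf P_n\bar{\mathbf V}_n^{-1/2}\mathbf S_n+o_p(1).$$

Under (A6), also $\widehat{\mathbf T}_n(u)=\mathbf T_n(u)+o_p(1)$. If $\widehat{\mathbf A}_n$ is nonrandom, then these statements hold at all regular points.

*Proof.* We apply Lemma A.3 to countably many arrays, none of which involves $\mathbf L$.

*Step 1: trimming.* Take $Z_t=I(\|\mathbf z_t\|>\epsilon_n,|v_t|\le1)$. By (A.3), $\sum_tE_tZ_t=Q_n=o_p(1)$, so the integer $\sum_tZ_t$ is $o_p(1)$. Thus, with probability tending to 1, $\mathbf z_t=\widetilde{\mathbf z}_t$ for every observation in the window.

Next apply Lemma A.3 to the coordinates of

$$\mathbf S_n^\circ=\sum_tK(v_t)\psi(e_t)\,\boldsymbol\pi(v_t)\otimes\widetilde{\mathbf z}_t.$$

Here $Q_n\le C\operatorname{tr}\bar{\mathbf G}_n$. With (A.4), this gives $\mathbf S_n^\circ=O_p(1)$, and hence $\mathbf S_n=O_p(1)$.

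*Step 2: quadratic approximation.* Write $\boldsymbol\beta_j=h^j\mathbf a^{(j)}(u)/j!+(h\mathbf A)^{-1/2}\boldsymbol\theta_j$, and set

$$\mathbf r(v)=(h\mathbf A)^{1/2}\Big\{\mathbf a(u+hv)-\sum_{j=0}^q\frac{(hv)^j}{j!}\mathbf a^{(j)}(u)\Big\},\qquad\boldsymbol\varphi_\theta(v)=\sum_{j=0}^q\boldsymbol\theta_jv^j-\mathbf r(v).$$

The residual in (2) is $e_t-\mathbf z_t'\boldsymbol\varphi_\theta(v_t)$. At $\mathbf A=\widehat{\mathbf A}_n$, Taylor's theorem, (A5), and (A.2) give

$$\sup_{|v|\le1}\|\mathbf r(v)\|=O_p(1),\qquad\int K^*\mathbf r\,dv=(h\widehat{\mathbf A}_n)^{1/2}\mathbf b_n(u)+o_p(1).\tag{A.5}$$

We use the identity of Knight (1998),

$$\rho_\tau(e-x)-\rho_\tau(e)=-x\psi(e)+\int_0^x\{I(e<y)-I(e<0)\}\,dy.$$

For rational $\boldsymbol\theta$, put $x_t=\widetilde{\mathbf z}_t'\boldsymbol\varphi_\theta(v_t)$ and

$$Z_t=K(v_t)I(|x_t|\le1)\int_0^{x_t}\{I(e_t<y)-I(e_t<0)\}\,dy.$$

Then $0\le Z_t\le C\min(|x_t|,1)$. At $\widehat{\mathbf A}_n$ we have $\sup_{t,|v|\le1}|\widetilde{\mathbf z}_t'\boldsymbol\varphi_\theta(v)|=O_p(\epsilon_n)$, so the truncation is inactive with probability tending to 1. Integrating against $p_t$ and using (A3) and (A.3), we get

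$$\sum_tE_tZ_t=\frac12\int K\,\boldsymbol\varphi_\theta'\bar{\mathbf D}_n\boldsymbol\varphi_\theta\,dv+o_p(1),\qquad Q_n=O_p(\epsilon_n).$$

By Lemma A.3 and Step 1, the objective (2), less a term free of $\boldsymbol\theta$, equals

$$-\boldsymbol\theta'\mathbf S_n^\circ+\frac12\int K\,\boldsymbol\varphi_\theta'\bar{\mathbf D}_n\boldsymbol\varphi_\theta\,dv+o_p(1)$$

at each rational $\boldsymbol\theta$. This quadratic has $O_p(1)$ coefficients, and its Hessian $\boldsymbol\Pi\otimes\bar{\mathbf D}_n$ has an $O_p(1)$ inverse. The first block of its minimizer is $\bar{\mathbf D}_n^{-1}\mathbf S_n+\int K^*\mathbf r\,dv$. Lemma A.4(c) and (A.5) now give $\widehat{\boldsymbol\theta}=O_p(1)$ and

$$(h\widehat{\mathbf A}_n)^{1/2}\{\widehat{\mathbf a}(u)-\mathbf a(u)-\mathbf b_n(u)\}=\mathbf F_n\{\bar{\mathbf V}_n^{-1/2}\mathbf S_n+o_p(1)\}.$$

Since $\boldsymbol\Sigma_n=\widehat{\mathbf A}_n^{-1/2}\mathbf F_n\mathbf F_n'\widehat{\mathbf A}_n^{-1/2}$, the representation of $\mathbf T_n$ follows.

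*Step 3: the covariance estimate.* Assume (A6). Repeat the trimming argument of Step 1 with $\varepsilon\delta$ in place of $\epsilon_n$, for each rational $\varepsilon>0$. It shows that $\|\mathbf z_t\|=o_p(\delta)$ uniformly over the window. By Step 2, the same is true of $|\widehat e_t-e_t|$. Moreover, splitting the sum at $\|\mathbf z_t\|=1$ and using (A6) and (A.3) gives $h\sum_t\|\mathbf z_t\|^2I(\|\mathbf z_t\|>\delta)=o_p(1)$.

For rational $c>0$, apply Lemma A.3 to the entries of

$$(2\delta)^{-1}K(v_t)I(|e_t|\le c\delta)I(\|\mathbf z_t\|\le\delta)\,\mathbf z_t\mathbf z_t'.$$

The conditional expectations sum to $c\bar{\mathbf D}_n+o_p(1)$, and $Q_n=O_p(\delta)$. Hence

$$(2\delta)^{-1}\sum_tK(v_t)I(|e_t|\le c\delta)\,\mathbf z_t\mathbf z_t'=c\bar{\mathbf D}_n+o_p(1).\tag{A.6}$$

With probability tending to 1, $\widehat{\mathbf A}_n^{-1/2}\widehat{\mathbf D}_n\widehat{\mathbf A}_n^{-1/2}$ lies between the left sides of (A.6) for any fixed $c<1$ and $c>1$. It therefore equals $\bar{\mathbf D}_n+o_p(1)$.

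With probability tending to 1, $\psi^2(\widehat e_t)$ and $\psi^2(e_t)$ differ in the window only when $|e_t|\le\delta$. By (A.6), replacing one by the other changes $\widehat{\mathbf A}_n^{-1/2}\widehat{\mathbf V}_n\widehat{\mathbf A}_n^{-1/2}$ by $O_p(\delta)$. Lemma A.3, applied to the entries of $K(v_t)\psi^2(e_t)\widetilde{\mathbf z}_t\widetilde{\mathbf z}_t'$, then shows that this matrix is $\bar{\mathbf V}_n+o_p(1)$. Consequently,

$$(\mathbf L\boldsymbol\Sigma_n\mathbf L')^{-1/2}\,\mathbf L\widehat{\boldsymbol\Sigma}_n\mathbf L'\,(\mathbf L\boldsymbol\Sigma_n\mathbf L')^{-1/2}=\mathbf I+o_p(1),$$

and Lemma A.4(a) completes the proof. ∎

To identify the law of $\mathbf S_n$, fix a rational vector $\boldsymbol\lambda$ and an integer $\Lambda\ge1$. For fixed $\mathbf A$, let $J_t=I(h\sum_{s\le t}\|\mathbf z_s\|^2\le\Lambda)$ and $\zeta_t=J_t\|\widetilde{\mathbf z}_t\|$. These variables are $\mathcal F_t$-measurable, with $\zeta_t\le\epsilon_n$ and $h\sum_t\zeta_t^2\le\Lambda$. Now put

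$$x_t=J_tK^*(v_t)\psi(e_t)\boldsymbol\lambda'\widetilde{\mathbf z}_t,\qquad\chi_t=E_te^{ix_t}-1,\qquad M_t=\prod_{s\le t}\frac{e^{ix_s}}{1+\chi_s}.$$

By (A3), $|\chi_t|\le Ch\zeta_t$ and $|\operatorname{Re}\chi_t|\le Ch\zeta_t^2$. Thus, for large $n$, $M_t$ is a martingale with $M_0=1$ and $|M_t|\le C_1$, where $C_1$ is free of $n$, $t$, $u$, and $\mathbf A$. Taylor expansion gives

$$\sum_t\log(1+\chi_t)=i\sum_tE_tx_t-\frac12\sum_tE_tx_t^2+O(\epsilon_n+h).$$

Substitute $\widehat{\mathbf A}_n$, and use (A3), (A.3), and (A.4). At every regular point,

$$M_n=\exp\big(i\boldsymbol\lambda'\mathbf S_n+\nu^*\boldsymbol\lambda'\bar{\mathbf V}_n\boldsymbol\lambda/2\big)+o_p(1)\quad\text{on }\{\operatorname{tr}\bar{\mathbf G}_n\le\Lambda\}.\tag{A.7}$$

**Lemma A.6.** Let $\widehat B_n$ be a summary that has $\widehat{\mathbf A}_n$ as a component, and evaluate $M_n$ at $\widehat{\mathbf A}_n$. For nearly all $u$,

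$$E\big|E(M_n-1|\widehat B_n)\big|\to0.$$

*Proof.* For each $(n,u,B)$, choose a nonrandom complex number $c$ of modulus 1 such that $c\,E\{(M_n-1)I(\widehat B_n=B)\}$ is real and nonnegative. With $B$ fixed and $\gamma=1/(2C_1+2)$, the martingale

$$N_t=1+\gamma\operatorname{Re}\{c(M_t-1)\}$$

takes values in $[1/2,3/2]$. When $|v_t|>1$ we have $N_t/N_{t-1}=1-g_t$, where

$$g_t=\frac{\gamma}{N_{t-1}}\operatorname{Re}\frac{cM_{t-1}\chi_t}{1+\chi_t}.$$

The variable $g_t$ is $\mathcal F_t$-measurable, and $|g_t|\le Ch\zeta_t$. Hence $\sum_tg_t^2\le Ch$.

Define $y_t$ by $1+y_t=N_t/\{N_{t-1}(1-g_t)\}$. This is a local array, with $E_ty_t=g_t/(1-g_t)$. The product in Lemma A.2 is

$$R_n=N_n\prod_t\frac{\exp\{-g_t/(1-g_t)\}}{1-g_t}=N_n+O(h),$$

uniformly in $B$. Lemma A.2 therefore gives $\limsup_nEN_n\le1$ at $B=\widehat B_n$, for nearly all $u$. By the choice of $c$, this expectation equals $1+\gamma E|E(M_n-1|\widehat B_n)|$. ∎

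### Proof of Theorem 1

Let $\widehat{\mathbf A}_n$ be the approximation to $\mathbf G_n$ from Lemma A.1 with $\varepsilon=1/2$, replaced by $\mathbf I$ when it is not positive definite. Then (A.2) holds.

For rational $u'\in\mathcal U$ and rational $\varepsilon>0$, form the summary that consists of $\widehat{\mathbf A}_n$ and the $\varepsilon$-approximations to $\mathbf G_n$, $\mathbf D_n(u')$, and $\mathbf V_n(u')$ from Lemma A.1. Let $\mathcal N$ be the union of the exceptional sets in Lemmas A.5 and A.6, over these summaries and all $(\boldsymbol\lambda,\Lambda)$. The union is countable, so $\mathcal N$ has dimension zero.

Fix a regular $u\notin\mathcal N$ and a matrix $\mathbf L$, and let $\Xi_n=(\bar{\mathbf G}_n,\bar{\mathbf D}_n,\bar{\mathbf V}_n,\mathbf P_n)$. By (A3),

$$\|\mathbf G_n^{-1/2}\{\mathbf D_n(u)-\mathbf D_n(u')\}\mathbf G_n^{-1/2}\|\le\omega(|u-u'|),$$

and the same bound holds for $\mathbf V_n$. Thus the first three components of $\Xi_n$ can be approximated to any accuracy by functions of one of our summaries. Since $\mathbf F_n$ and $\mathbf F_n^{-1}$ are $O_p(1)$, Lemma A.4(b) extends this to $\mathbf P_n$. That is, for each $\gamma>0$, one of the summaries has a function $\Xi_n'$ with

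$$\limsup_nP(\|\Xi_n-\Xi_n'\|>\gamma)\le\gamma.$$

Let $\phi$ be Lipschitz with compact support. Lemma A.6 gives $E\{\phi(\Xi_n')(M_n-1)\}\to0$. Because $M_n$ is bounded and $\gamma$ is arbitrary,

$$E\{\phi(\Xi_n)(M_n-1)\}\to0.\tag{A.8}$$

The sequence $(\mathbf S_n,\Xi_n)$ is tight. Let $(\mathbf S,\Xi)$, with $\Xi=(\mathbf G,\mathbf D,\mathbf V,\mathbf P)$, be a subsequential limit in distribution. Choose $\Lambda$ larger than the trace of the first component on the support of $\phi$. Then (A.7) and (A.8) give

$$E\big[\phi(\Xi)\{\exp(i\boldsymbol\lambda'\mathbf S+\nu^*\boldsymbol\lambda'\mathbf V\boldsymbol\lambda/2)-1\}\big]=0.$$

This holds for all such $\phi$ and all rational $\boldsymbol\lambda$. Hence the conditional law of $\mathbf S$ given $\Xi$ is $\mathrm N(\mathbf 0,\nu^*\mathbf V)$. As $\mathbf V$ is nonsingular and $\mathbf{PP}'=\mathbf I_r$, the vector $\mathbf{PV}^{-1/2}\mathbf S$ is $\mathrm N(\mathbf 0,\nu^*\mathbf I_r)$. This law does not depend on the subsequence, so Lemma A.5 proves both assertions. ∎

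### Proof of Theorem 2

Take $\widehat{\mathbf A}_n=\mathbf A_n$. It is nonrandom, so Lemma A.5 and (A.7) hold at $u$, and $M_t$ is a bounded martingale.

Let $\mathbf c(\cdot)$ be a left-continuous step function on $[0,1]$, and put $\xi_t=\mathbf c(t/n)'\boldsymbol\eta_t/\sqrt n$. Then $\max_t|\xi_t|=o_p(1)$, and $\sum_t\xi_t^2$ converges in probability to a constant $\sigma^2$. Following McLeish (1974), define the martingale

$$N_t=\prod_{s\le t}\Big\{1+i\xi_sI\Big(\sum_{j<s}\xi_j^2\le\sigma^2+1\Big)\Big\}.$$

Its increments satisfy $|N_t-N_{t-1}|\le C|\xi_t|$, so $N_n$ is bounded in $L^2$. Also, $N_n-\exp(i\sum_t\xi_t+\sigma^2/2)\to0$ in probability, and hence in $L^1$.

We have $\sum_tE|M_t-M_{t-1}|^2\le C$, and $|M_t-M_{t-1}|\le Ch\zeta_t$ when $|v_t|>1$. Orthogonality of martingale increments and the Cauchy–Schwarz inequality give

$$|E\{(M_n-1)N_n\}|\le C\Big\{\sum_tE\,\xi_t^2I(|v_t|\le1)\Big\}^{1/2}+Ch^{1/2}.$$

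The right side tends to 0, because the variables $\|\boldsymbol\eta_t\|^2$ are uniformly integrable and $P(|v_t|\le1)\le Ch$. Thus $E\{(M_n-1)\exp(i\sum_t\xi_t)\}\to0$ for every $\mathbf c(\cdot)$.

It follows that every subsequential joint limit $(M,\mathbf S,\mathbf W,\mathbf G,\mathbf D,\mathbf V)$ satisfies $E(M|\mathbf W)=1$. By (A.7), $M=\exp(i\boldsymbol\lambda'\mathbf S+\nu^*\boldsymbol\lambda'\mathbf V\boldsymbol\lambda/2)$ on $\{\operatorname{tr}\mathbf G<\Lambda\}$. Since $\Lambda$ and $\boldsymbol\lambda$ are arbitrary, the conditional law of $\mathbf S$ given $\mathbf W$ is $\mathrm N(\mathbf 0,\nu^*\mathbf V)$.

By Lemma A.4(b) and the Arzelà–Ascoli theorem, the nonrandom maps $\mathcal P_{\mathbf L\mathbf A_n^{-1/2}}$ converge locally uniformly along a further subsequence. The limit of $\mathbf P_n$ is then a function of $\mathbf W$ with orthonormal rows. Lemma A.5 completes the proof. ∎

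### Proof of Theorem 3

Let $a\equiv0$. Let the pairs $(U_t,e_t)$ be iid with independent components, where $U_t$ is uniform on $(0,1)$ and $e_t$ is $\mathrm N(-\Phi^{-1}(\tau),1)$. Let $\mathcal F_t$ be generated by the pairs before time $t$. Choose a dense sequence $\{u_j\}$ in $(0,1)$. Choose even integers $0=n_0<n_1<\cdots$ with $n_{j-1}<n_j/2$ and $n_{j-1}/n_j\to0$. Define

$$\xi_{1j}=\{\tau(1-\tau)\nu^*n_jh_{n_j}/2\}^{-1/2}\sum_{n_{j-1}<t\le n_j/2}K^*\{(U_t-u_j)/h_{n_j}\}\psi(e_t),$$

and define $\xi_{2j}$ by the same formula with the sum over $n_j/2<t\le n_j$. Set $X_t=1$ on the first of these ranges and $X_t=\gamma_j=1+I(\xi_{1j}\le0)$ on the second.

Then $X_t$ is $\mathcal F_t$-measurable, $n\le G_n\le4n$, and $\ell_t\le4/n$. Thus (A1)–(A5) hold and every point is regular. Lemma A.5 applies at every point with $\widehat A_n=n$. We may choose $\epsilon_n$ so that no observation is trimmed.

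By Baire's theorem, the points $u\in(0,1)$ with $|u-u_j|<h_{n_j}/j$ for infinitely many $j$ form a dense $G_\delta$. Fix such a point and restrict attention to those $j$. Translation is continuous in $L^2(\Re)$, so replacing $u$ by $u_j$ changes the martingale sum $S_{n_j}$ by a term whose variance tends to 0. The terms with $t\le n_{j-1}$ are also negligible. Since $\bar V_{n_j}=\tau(1-\tau)(1+\gamma_j^2)/2+o(1)$, we obtain

$$\frac{T_{n_j}(u)}{\sqrt{\nu^*}}=\frac{\xi_{1j}+\gamma_j\xi_{2j}}{(1+\gamma_j^2)^{1/2}}+o_p(1).$$

By Lindeberg's theorem, $(\xi_{1j},\xi_{2j})$ converges to a pair of independent standard normal variables. The limit law of the right side therefore has mean $(2\pi)^{-1/2}(2^{-1/2}-5^{-1/2})\ne0$, and (4) fails. ∎

### Proof of Corollary 1

Every subsequence of sample sizes has a further subsequence with at most one member in each $\mathcal I_k$. Along it, Lemmas A.1 and A.2 involve only one row of the array at a time. The lower bound on $\mathbf G_n$ in Lemma A.1 now follows from $\mathbf G_n^{-1}=O_p(1)$. The proof of Theorem 1 thus applies along this subsequence.

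The standardized bias is $\mathbf P_n\mathbf F_n^{-1}(h\widehat{\mathbf A}_n)^{1/2}\mathbf b_n(u)=o_p(1)$. Hence the coverage probability tends to $1-\alpha$ for Lebesgue almost every $u$. Dominated convergence gives the claim along the subsequence, and therefore along the full sequence. ∎
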